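\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{The typical gap between forward and backward errors\\ in semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a feasible semidefinite system of singularity degree $d$, a bounded point with backward error $\epsilon$ has forward error $O(\epsilon^{1/q})$, where $q=2^d$. This theorem of Sturm is sharp on specially built examples. We ask what the best $q$ is for a \emph{typical} system.

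Fix the matrix order $n$, the number of equations $m$, and $d\ge2$. We determine $q$ up to an absolute constant factor for all systems with these parameters, except for a set of smaller dimension. If $d^4\le m\le(n-d)^2/2$, then $q=\Theta(d\,2^{d/2})$. In this range only about half of the facial reduction steps cost a square root.

We derive this from a finer theorem, in which we also fix the ranks of the facial reduction steps. Then the typical $q$ belongs to an explicit list of integers between $d$ and $2^d$. We locate it within a factor of two, and exactly if all steps other than the first and last have rank one. We also determine precisely when Sturm's exponent is typical.

The results apply to the optimal sets of strictly feasible semidefinite programs (SDPs) that lack strict complementarity. For a typical such SDP with $q<2^d$, the central path has forward error $\Theta(\mu^{1/q})$.
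\end{abstract}

\section{Introduction}

We study a feasible semidefinite system
\begin{equation}\label{S}\tag{S}
\la A_i,X\ra=b_i\quad(i=1,\dots,m),\qquad X\succeq0,
\end{equation}
where the $A_i$ are linearly independent symmetric $n\times n$ matrices. The main example is the optimal set of an SDP. We write $\cV$ for the affine space defined by the equations, $\cL$ for the parallel linear space, and $\cF$ for the feasible set. We identify systems with the same $\cV$.

The \emph{forward error} of a symmetric matrix $X$ is $\dist(X,\cF)$. Its \emph{backward error} is $\dist(X,\cV)+\dist(X,\cS^n_+)$, where $\cS^n_+$ is the cone of positive semidefinite (psd) matrices. Users care about the first, and solvers measure the second. We call the infimum of those $q\ge1$ for which
\[
\text{forward error}=O\bigl((\text{backward error})^{1/q}\bigr)\quad\text{on every bounded set}
\]
the \emph{error index} of \eqref{S}, and denote it also by $q$. Asymptotically, to guarantee one more correct digit we need $q$ more digits of backward accuracy.

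Sturm \cite{Sturm} proved $q\le2^d$. Here $d$ is the singularity degree, the least number of facial reduction steps after which Slater's condition holds. He also gave an example with $q=2^d$. Pataki \cite{Pataki} recently parametrized the SDPs that lack strict complementarity, and observed large forward errors in many of them. He asked how common such errors are, whether they survive the addition of equations, and whether Slater's condition removes them.

The following example shows that the singularity degree alone does not settle these questions.

\begin{Example}\label{ex1}
Sturm's system of order four,
\[
x_{11}=0,\qquad x_{22}=x_{14},\qquad x_{33}=x_{24},\qquad X\succeq0,
\]
has $d=3$ and $q=8$. Fix a real $\lambda$, and add the equations $x_{12}=x_{23}=x_{34}=0$, $x_{44}=1$ and $x_{13}=\lambda x_{14}$. The solutions of the eight equations are
\[
X=\begin{pmatrix}0&0&\lambda\alpha&\alpha\\0&\alpha&0&\beta\\\lambda\alpha&0&\beta&0\\\alpha&\beta&0&1\end{pmatrix}.
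\]
If $X+\epsilon I\succeq0$, then the minors of order two give
\[
\beta^2\le(\alpha+\epsilon)(1+\epsilon),\qquad\alpha^2\le\epsilon(1+\epsilon),\qquad\lambda^2\alpha^2\le\epsilon(\beta+\epsilon).
\]
Hence $q\le4$ if $\lambda=0$, and $q\le3$ for all other $\lambda$. We will see that both bounds are attained, and that $d=3$ for every $\lambda$.
\end{Example}

We address the following questions.
\begin{enumerate}
\item[(Q1)] What is the error index of a typical system of singularity degree $d$?
\item[(Q2)] How does it depend on the number of equations? When is it equal to $2^d$?
\item[(Q3)] Does the central path see this index, even when the primal and dual SDPs both satisfy Slater's condition?
\end{enumerate}

\noindent\textbf{Informal Theorem.}
In a typical system there are two kinds of facial reduction steps. A step on a face whose dimension exceeds $m$ (up to a correction of at most $d$) \emph{doubles} the error index. Any other step only \emph{adds one}. With $k$ steps of the first kind, $q$ is within a factor of two of
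\[
2^{k-1}(d-k+1).
\]
If $d^4\le m\le(n-d)^2/2$, then a typical system of singularity degree $d$ has $k=d/2+O(1)$.

\medskip
In more detail:
\begin{enumerate}
\item Theorem \ref{thm-main} answers (Q1), up to an absolute constant factor, for all possible $n$, $m$ and $d\ge2$.
\item Theorem \ref{thm-type} answers (Q2) for every choice of the ranks of the facial reduction steps. For $d=n-1$ it gives a closed formula for $q$.
\item Corollary \ref{cor-sdp} carries these results over to SDPs. It answers (Q3) affirmatively for typical SDPs with $q<2^d$.
\end{enumerate}

\paragraph{Organization of the paper}
Subsections \ref{sub-lit} and \ref{sub-not} contain related work and notation. In Subsection \ref{sub-main} we state the main results and prove their easy ingredient, a lower bound on $q$. Section \ref{sec-gen} shows how to generate typical systems, and Section \ref{sec-sdp} treats SDPs. We prove Theorem \ref{thm-type} in Section \ref{sec-type}, and Theorem \ref{thm-main} in Section \ref{sec-main}.

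\subsection{Related literature}\label{sub-lit}

Facial reduction is due to Borwein and Wolkowicz \cite{BW}; see \cite{DW} for a survey. Sremac, Woerdeman and Wolkowicz \cite{SWW} showed that a large singularity degree forces slow convergence, in a certain sense, for a family of central paths. Nishijima, Li and Louren\c{c}o \cite{NLL} studied how the constant in Sturm's bound depends on the norm of the point. Ochiai, Sekiguchi and Waki \cite{OSW} proved that the rate of alternating projections predicted by the singularity degree is attained for certain systems of order three.

Strict complementarity holds for generic data \cite{AHO}. The optimal sets we study therefore come from the set that the classical genericity theorems discard. We are not aware of earlier work that computes the error index generically within this set.

Our closest sources are \cite{Pataki} and the work of Pataki and Touzov \cite{PT} on large solutions of SDPs. From \cite{Pataki} we take the use of two orthogonal facial reduction sequences, and the triangular procedure that makes them orthogonal. Our second sequence has a smaller support, which keeps the singularity degree fixed when we add equations. The Schur complement step in Lemma \ref{lem-cert} appears in both papers. The recursion in Lemma \ref{lem-lower} is the counterpart of the tail index recursion of \cite{PT}. Our two kinds of steps resemble the Khachiyan and the ``mild'' examples there.

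\subsection{Notation and preliminaries}\label{sub-not}

We write $\cS^n$ for the symmetric matrices of order $n$, and $z^+=\max\{z,0\}$. Matrix norms are Frobenius norms. We use the standard alternative: a subspace of $\cS^n$ contains no nonzero psd matrix iff its orthogonal complement contains a positive definite one.

\paragraph{Types}
Let $X^*$ be a maximum rank solution of \eqref{S}, and $V_1=\mathbb R^n$. Given $V_i$, consider all $M\in\cL^\perp$ with $\la M,X^*\ra=0$ whose quadratic form is nonnegative on $V_i$. Let $V_{i+1}$ be the subspace of $V_i$ on which all these forms vanish. A sum of such matrices is again such a matrix, so a single $M$ defines $V_{i+1}$. This is facial reduction with steps of maximum rank, and it stops at the range of $X^*$. By induction, any $i$ facial reduction steps leave a subspace that contains $V_{i+1}$. So the number of steps is the singularity degree $d$.

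We assume $d\ge2$ throughout. Then $X^*\ne0$, since $\cF=\{0\}$ implies that one step suffices. The \emph{type} of \eqref{S} is the vector of positive integers
\[
p=(p_1,\dots,p_{d+1}),\qquad p_i=\dim V_i-\dim V_{i+1}\ \ (i\le d),\qquad p_{d+1}=r:=\operatorname{rank}X^*.
\]
We set
\[
n_i=p_i+\dots+p_{d+1},\quad N_i=\tbinom{n_i+1}2,\quad\pi_i=\tbinom{p_i+1}2,\quad N=\tbinom{n+1}2,\quad c=m-d,
\]
and $n_{d+2}=0$. Thus $N_i$ is the dimension of the face on which step $i$ operates.

Split $\{1,\dots,n\}$ into consecutive intervals $P_1,\dots,P_{d+1}$ with $|P_i|=p_i$. An orthogonal change of basis, which affects neither error, brings the system into \emph{standard position}. This means that $V_i$ is the coordinate subspace of $P_i\cup\dots\cup P_{d+1}$ for all $i$. We write $M[h,l]$ for the block of $M$ with rows in $P_h$ and columns in $P_l$. In standard position all solutions vanish outside block $[d+1,d+1]$, and $X^*[d+1,d+1]\succ0$.

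For $1\le i\le d$ and $i<j\le d+2$ let
\[
\cU_{i,j}=\{D\in\cS^n:\ D[h,l]=0\text{ for }h<i\text{ and all }l,\ \ D[i,l]=0\text{ for }l<j\}.
\]
If we read the upper triangle row by row, these matrices are zero before block $[i,j]$. The spaces $\cU_{i,j}$ shrink as $(i,j)$ grows lexicographically, and $\dim\cU_{i,j}=N_{i+1}+p_in_j$.

\paragraph{Typical systems}
The systems with given $n,m,d$ form a semialgebraic set, and so do those with given $p$ and $m$.

\begin{Definition}
A property holds for \emph{almost every} (or a \emph{typical}) element of a semialgebraic set if the exceptions lie in a semialgebraic subset of smaller dimension.
\end{Definition}

We need three facts on semialgebraic sets \cite[Sections 2.8 and 9.3]{BCR}.
\begin{itemize}
\item A dense semialgebraic subset contains almost every element.
\item A semialgebraic subset of a Euclidean space with empty interior has measure zero.
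\item If all fibers of a continuous semialgebraic surjection have dimension $f$, then the dimensions of its domain and its image differ by $f$.
\end{itemize}

\subsection{The typical error index}\label{sub-main}

We will see in Section \ref{sec-gen} that systems with parameters $n,m$ and $d\ge2$ exist iff
\begin{equation}\label{range}
d\le n-1\qquad\text{and}\qquad d\le m\le N-d+1,
\end{equation}
and that then every type occurs. We assume \eqref{range} in the statements below.

\begin{Theorem}\label{thm-main}
Define
\[
\nu=\begin{cases}d&\text{if }c\le d^2/4,\\ d/2+\sqrt{2c-d^2/4}&\text{otherwise,}\end{cases}
\qquad\quad\kappa=\min\{n,\nu\}-\sqrt{2c}.
\]
Almost every feasible system of order $n$ with $m$ equations and singularity degree $d\ge2$ has
\[
q=\Theta\bigl(2^\kappa(d-\kappa+1)\bigr),
\]
with absolute implied constants. In particular, $q=\Theta(d\,2^{d/2})$ if $d^4\le m\le(n-d)^2/2$.
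\end{Theorem}

When $n$ is much larger than $d$ there are thus three phases. As $c$ grows from $0$ to $d^2/4$, the number $\kappa$ falls from $d$ to $(1-1/\sqrt2)d$. It then climbs back towards $d/2$. Finally, once $\nu$ exceeds $n$, it falls to $O(1)$, and $q$ becomes linear in $d$.

Theorem \ref{thm-main} sees only the types whose systems form a set of largest dimension. The next theorem covers every type. Let
\[
\sigma_i=N_i+2i-d-m,\qquad\quad q_{t,j}=2^{t-2}(d+1+j-2t)\quad(2\le t<j\le d+1).
\]
In lexicographic order the $q_{t,j}$ increase from $q_{2,3}=d$ to $q_{d,d+1}=2^{d-1}$. The only ties are $q_{t,d+1}=q_{t+1,t+2}$.

\begin{Theorem}\label{thm-type}
Almost every system of type $p$ with $m$ equations has the following properties.
\begin{enumerate}
\item Its error index $q$ is $2^d$ or one of the $q_{t,j}$.
\item $q=2^d\ \Leftrightarrow\ m-d<rp_d+r(r+1)/2$.
\item Whenever $t\ge2$ and $t+2\le j\le d+1$,
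\[
\sigma_t+p_{t-1}n_j>\pi_t\ \Rightarrow\ q\ge q_{t,j},\qquad\qquad
\sigma_t+p_{t-1}n_j\le1\ \Rightarrow\ q<q_{t,j}.
\]
\end{enumerate}
In particular, if $p_2=\dots=p_{d-1}=1$, then $p$ and $m$ determine the typical $q$.
\end{Theorem}

To interpret this, note that
\begin{equation}\label{rec}
\sigma_i=\sigma_{i+1}+\pi_i+p_in_{i+1}-2\qquad(i=1,\dots,d).
\end{equation}
So $\sigma_1>\dots>\sigma_d$, and $\sigma_1\ge1$ by \eqref{range}. We let
\[
k=k(p,m)=\max\{i\le d:\ \sigma_i\ge1\}.
\]

\begin{Corollary}\label{cor-k}
Almost every system of type $p$ with $m$ equations satisfies
\[
2^{k-2}(d-k+1)\le q\le2^k(d-k+1).
\]
\end{Corollary}
\begin{proof}
If $k\le2$, the lower bound follows from $q\ge d$. If $k\ge3$, then \eqref{rec} gives $\sigma_{k-1}>\pi_{k-1}$. Hence $q\ge q_{k-1,d+1}=2^{k-2}(d-k+2)$.

For the upper bound first let $k\le d-3$, and put $t=k+2$. From $\sigma_{t-1}\le0$ and \eqref{rec} we get $\sigma_t+p_{t-1}n_{t+2}\le1$. Hence $q<q_{t,t+2}=2^k(d-k+1)$. If $k=d-2$, then $\sigma_d\le0$ means $c\ge N_d$, so $q\le2^{d-1}$. If $k\ge d-1$, the claimed bound is $2^d$.
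\end{proof}

\begin{Corollary}\label{cor-max}
Almost every system of order $n\ge3$ with $m$ equations and singularity degree $n-1$ has $q=2^{n-1}$ if $m\le n$. If $m>n$, it has
\[
q=2^{n-u-2}\left(\binom{u+2}2-(m-n)\right),\qquad\text{where}\quad\binom u2<m-n\le\binom{u+1}2.
\]
\end{Corollary}
\begin{proof}
The only type is $(1,\dots,1)$, and item 2 of Theorem \ref{thm-type} says that $q=2^{n-1}$ iff $m\le n$. Substitute $u'=n-t$ and $v=n+j-2t$ in item 3. For $2\le u'\le n-2$ and $u'+2\le v\le2u'$ we get
\[
q\ge2^{n-u'-2}v\quad\Leftrightarrow\quad v\le\tbinom{u'+2}2-(m-n).
\]
The stated value is the largest $2^{n-u'-2}v$ that passes this test, or $n-1$ if none does.
\end{proof}

For instance, when $n=10$ and $d=9$, Sturm's bound is $512$ for all $m$, while the typical values are
\[
\begin{array}{c|cccccc}m&10&11&20&30&40&47\\\hline q&512&256&80&32&15&9\end{array}
\]

We now prove the easy ingredient, which explains where the $q_{t,j}$ come from. For a system in standard position and $2\le i<j\le d+1$, consider the property
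\[
E(i,j):\qquad\text{there is }D\in\cL\cap\cU_{i-1,j}\text{ with }D[i,i]\succ0.
\]

\begin{Lemma}\label{lem-lower}
Suppose $D_i$ witnesses $E(i,j_i)$ for $i=2,\dots,d$. Let $D_1\in\cS^n$ be any matrix with $D_1[1,1]\succ0$. Define
\[
\omega_{d+1}=0,\qquad\omega_d=1,\qquad\omega_{i-1}=2\omega_i-\omega_{j_i}\quad(i=d,\dots,2).
\]
Then there are positive $\gamma_0,\dots,\gamma_d$ such that for all small $\delta>0$
\begin{equation}\label{curve}
X_\delta:=X^*+\sum_{i=1}^d\gamma_i\delta^{\omega_i}D_i\ \succeq\ \gamma_0\Diag(\delta^{\omega_1}I_{p_1},\dots,\delta^{\omega_{d+1}}I_{p_{d+1}}),
\end{equation}
and $q\ge\omega_1$. If in addition some $D\in\cL\cap\cU_{d,d+1}$ has $D[d,d+1]\ne0$, then $q\ge2\omega_1$.
\end{Lemma}
\begin{proof}
By induction $\omega_1>\dots>\omega_{d+1}$. Put $D_{d+1}=X^*$, $\gamma_d=\gamma_{d+1}=1$ and $\tau_i=\gamma_i\delta^{\omega_i}$. Divide each block $[h,l]$ of $X_\delta$ by $\sqrt{\tau_h\tau_l}$, which is a congruence. Then $D_i[h,l]$ has the coefficient $\tau_i/\sqrt{\tau_h\tau_l}$.

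Let $h\le l$ and $D_i[h,l]\ne0$. If $h\ge i$, the coefficient tends to zero with $\delta$, unless $h=l=i$, when it is $1$. Otherwise $h=i-1$ and $l\ge j_i$. Then it tends to zero, unless $l=j_i$, when it is $\gamma_i/\sqrt{\gamma_{i-1}\gamma_{j_i}}$. We make these last numbers as small as we like by choosing $\gamma_{d-1},\dots,\gamma_1$ large, in this order. The scaled matrix then converges to a small perturbation of the block diagonal matrix with blocks $D_i[i,i]\succ0$. This proves \eqref{curve}.

The backward error of $X_\delta$ is $O(\delta^{\omega_1})$. Its forward error is at least $\|X_\delta[d,d]\|\ge\gamma_0\delta$. So $q\ge\omega_1$.

Given $D$, \eqref{curve} shows that $X_\delta+\gamma\sqrt\delta\,D\succeq0$ for a small constant $\gamma>0$. This matrix has the same backward error, and its forward error is at least $\gamma\sqrt\delta\,\|D[d,d+1]\|$.
\end{proof}

The pattern that typically occurs is
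\begin{equation}\label{pattern}
j_i=d+1\ \ (i<t),\qquad j_t=j,\qquad j_i=i+1\ \ (i>t).
\end{equation}
It gives $\omega_i=d+1-i$ for $i\ge t$, and $\omega_{t-1}=d+1+j-2t$. After $t-2$ doublings we reach $\omega_1=q_{t,j}$.

\section{Generating systems of a given type}\label{sec-gen}

In this section we fix $p$. We keep the name $A_i$ for equations obtained by row operations.

\begin{Definition}
A \emph{certificate} consists of matrices $A_1,\dots,A_d$ and $Y_2,\dots,Y_d$ with
\[
A_i\in\cU_{i,i+1}^\perp,\quad A_i[i,i]\succ0,\qquad Y_i\in\cU_{i-1,i+1},\quad0\ne Y_i[i,i]\succeq0,\qquad\la A_h,Y_i\ra=0
\]
for all $h$ and $i$. We write $\cA$ and $\cY$ for the spans of the $A_i$ and of the $Y_i$. It is a certificate \emph{for} $\cL$ if $\cY\subseteq\cL\subseteq\cA^\perp$. It is \emph{nondegenerate} if
\[
A_i[i-1,d+1]\ne0,\qquad Y_i[i-1,i+1]\ne0,\qquad Y_i[i,i]\succ0\qquad(i=2,\dots,d).
\]
\end{Definition}

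The diagonal blocks show that $\dim\cA=d$ and $\dim\cY=d-1$. Hence the next lemma proves that \eqref{range} is necessary.

\begin{Lemma}\label{lem-cert}
Suppose $X^*$ vanishes outside block $[d+1,d+1]$, which is positive definite. Let $\cV=X^*+\cL$.
\begin{enumerate}
\item If the system has type $p$ and is in standard position, then $\cL$ has a certificate.
\item If $\cL$ has a certificate with all $Y_i[i,i]\succ0$, then the system has type $p$ and is in standard position.
\end{enumerate}
\end{Lemma}
\begin{proof}
(1) Let $A_i$ be a matrix that defines $V_{i+1}$. Suppose that for some $i\in\{2,\dots,d\}$ the space $\cL$ has no suitable $Y_i$. By the alternative, some $G\succ0$ is orthogonal to $Y[i,i]$ for all $Y\in\cL\cap\cU_{i-1,i+1}$. Padded with zeros, $G$ lies in $\cL^\perp+\cU_{i-1,i+1}^\perp$.

So there is $M\in\cL^\perp$ with $M[i,i]=G$ whose restriction to $V_{i-1}$ vanishes outside $(P_{i-1}\cup P_i)\times(P_{i-1}\cup P_i)$. By the Schur complement criterion, $M+\lambda A_{i-1}$ is psd of rank $p_{i-1}+p_i$ on $V_{i-1}$ for large $\lambda$. It is also orthogonal to $X^*$. This contradicts the definition of $V_i$.

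(2) Assume inductively that $V_i$ is the coordinate subspace of $P_i\cup\dots\cup P_{d+1}$. Let $M\in\cL^\perp$ be psd on $V_i$, with $\la M,X^*\ra=0$. Then $M[d+1,d+1]=0$.

Suppose $i<l\le d$, and the diagonal blocks of $M$ after the $l$th are zero. Then the corresponding rows and columns of the restriction of $M$ to $V_i$ are zero. Since $Y_l\in\cU_{l-1,l+1}$ and $l-1\ge i$, we get
\[
0=\la M,Y_l\ra=\la M[l,l],Y_l[l,l]\ra,
\]
so $M[l,l]=0$. Hence the form $M$ vanishes on the coordinate subspace of $P_{i+1}\cup\dots\cup P_{d+1}$. The choice $M=A_i$ shows that $V_{i+1}$ is exactly this subspace.
\end{proof}

\begin{Example}[Example \ref{ex1} continued]
Let $Y_2$ and $Y_3$ be the coefficient matrices of $\alpha$ and $\beta$. Lemma \ref{lem-cert} gives $d=3$. Lemma \ref{lem-lower} with $(j_2,j_3)=(3,4)$ gives $q\ge3$. If $\lambda=0$, we may take $j_2=4$, and get $q\ge4$.

The variants of Sturm's SDP in \cite[Section 4.4]{Pataki} behave like the case $\lambda=0$. There $\cL$ contains witnesses of all $E(i,d+1)$ by construction. So $d=n-1$ and $q\ge2^{n-2}$, however many equations are added. By Corollary \ref{cor-max}, these systems are exceptional when $m\ge n+3$.
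\end{Example}

Below, $C_h$ agrees with $A_h$ in the blocks $[h-1,d+1]$ and $[d+1,h-1]$, and is zero elsewhere.

\begin{Algorithm}[Construct a system of type $p$ with $m$ equations]\label{alg}\
\begin{enumerate}
\item Choose $A_i\in\cU_{i,i+1}^\perp$ with $A_i[i,i]\succ0$ for $i=1,\dots,d$, such that $C_2,\dots,C_d$ are nonzero.
\item Choose $Y_i\in\cU_{i-1,i+1}$ with $Y_i[i,i]\succ0$ and $Y_i[i-1,i+1]\ne0$ for $i=2,\dots,d$.
\item For each $i$, and for $h=i,\dots,d$ in this order, add a multiple of $C_h$ to $Y_i$ to make $\la A_h,Y_i\ra=0$.
\item Draw $A_{d+1},\dots,A_m$ independently from the standard Gaussian distribution on $\cY^\perp$.
\item Choose $X^*$ as in Lemma \ref{lem-cert}, and set $b_i=\la A_i,X^*\ra$ for all $i$.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}\label{thm-gen}
Assume \eqref{range}.
\begin{enumerate}
\item The possible outputs of Steps 1--3 are exactly the nondegenerate certificates. With probability one, the final system has $m$ independent equations and type $p$.
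\item Suppose that, for each nondegenerate certificate, a semialgebraic property of $\cL$ holds with probability one in Step 4. Then almost every system of type $p$ with $m$ equations has a standard position in which this property holds.
\end{enumerate}
\end{Theorem}
\begin{proof}
(1) We have
\begin{equation}\label{tri}
\la A_l,C_h\ra=0\ \ (l<h),\qquad\la A_h,C_h\ra=\|C_h\|^2>0.
\end{equation}
Also, $A_1,\dots,A_{i-1}$ are orthogonal to $\cU_{i-1,i+1}$. So Step 3 produces a certificate, and changes nothing if it is given one. It leaves $Y_i[i-1,i+1]$ unchanged for $i<d$. For $i=d$ this block ends up nonzero, because $\la A_d,Y_d\ra=0$. Since $m\le\dim\cY^\perp$, the equations are independent with probability one. Lemma \ref{lem-cert} gives the type.

(2) It suffices to show that the systems with the property are dense among those of type $p$. Take any system of type $p$ in standard position, and a certificate for it.

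For $h\ge2$ let $B_h$ be the part of $A_h$ in the blocks $[h-1,l]$ with $l>h$ and their transposes. It is nonzero, since
\[
0=\la A_h,Y_h\ra=\la A_h[h,h],Y_h[h,h]\ra+\la B_h,Y_h\ra
\]
and the first term on the right is positive. The $B_h$ have zero diagonal blocks, and satisfy \eqref{tri} in place of the $C_h$. Therefore the map
\[
Y\mapsto\bigl(Y[i,i],\la A_i,Y\ra,\dots,\la A_d,Y\ra\bigr)
\]
is surjective on $\cU_{i-1,i+1}$.

Perturb the $A_h$ slightly to make all $C_h$ nonzero. By surjectivity, we can then perturb each $Y_i$ slightly so that $Y_i[i,i]\succ0$ and $Y_i$ is orthogonal to the new $A_h$. If $Y_i[i-1,i+1]=0$, we add a small positive multiple of a matrix produced by Steps 2 and 3. We now have a nondegenerate certificate arbitrarily close to the original one.

Complete the original $A_1,\dots,A_d$ to a basis of $\cL^\perp$, and project the added matrices onto the new $\cY^\perp$. One more arbitrarily small perturbation moves them into the set of probability one. We keep $X^*$, and obtain a nearby system of type $p$ with the property.
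\end{proof}

We record two facts about a nondegenerate certificate.
\begin{enumerate}
\item[(C1)] The matrices $A_1,\dots,A_i$ are orthogonal to $\cU_{i,j}$. If $i<d$ and $j\le d+1$, then by \eqref{tri} the map $D\mapsto(D[i+1,i+1],\la A_{i+1},D\ra,\dots,\la A_d,D\ra)$ is surjective on $\cU_{i,j}$.
\item[(C2)] The first nonzero block of $Y_l$ is $[l-1,l+1]$. So $\cY\cap\cU_{i,j}$ is spanned by $Y_{i+1},\dots,Y_d$ if $j\le i+2$, and by $Y_{i+2},\dots,Y_d$ otherwise.
\end{enumerate}

\section{SDPs that lack strict complementarity}\label{sec-sdp}

Consider the SDP
\begin{equation}\label{P}\tag{P}
\inf\ \{\la C,X\ra:\ X\in\cV',\ X\succeq0\},
\end{equation}
where the affine space $\cV'$ is defined by $m-1$ independent equations. We assume that $\cV'$ contains some $\bar X\succ0$, that the objective is not constant on $\cV'$, and that the optimum is attained. Fixing the objective at its optimal value gives a system \eqref{S}. We attach its singularity degree, type and error index to \eqref{P}.

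By Slater's condition, the nonzero psd matrices in $\cL^\perp$ that are orthogonal to $X^*$ are the positive multiples of the optimal dual slacks. So the largest rank of an optimal slack is $p_1$. Hence strict complementarity fails exactly when $d\ge2$.

\begin{Corollary}\label{cor-sdp}
Theorem \ref{thm-main} holds for almost every such SDP with given $n,m$ and $d\ge2$. Theorem \ref{thm-type} holds for almost every such SDP with given $p$ and $m$.

In the latter case, suppose also that $m-d\ge rp_d+r(r+1)/2$. Then typically the dual satisfies Slater's condition, $X^*$ is the only optimal solution, and the central path satisfies
\[
\|X(\mu)-X^*\|=\Theta(\mu^{1/q})\qquad(\mu\downarrow0),
\]
with constants that depend on the SDP.
\end{Corollary}
\begin{proof}
Fix a system with $d\ge2$. The pairs $(\cV',C)$ that lead to it are the following. The space $\cV'\supset\cV$ has one more dimension and contains some $\bar X\succ0$, while $C\in\cL^\perp$ and $\la C,\bar X-X^*\ra>0$. Indeed, on $\cV'$ any such objective is a positive multiple of $\la A_1,X\ra$ plus a constant. These pairs form a nonempty open subset of a manifold of dimension $2m-1$. This dimension is the same for all systems, so the first two claims follow.

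For the rest we use statement \eqref{star}, proved in Section \ref{sec-type}: typically $\cF=\{X^*\}$, the error bound holds with exponent $1/q$, and Lemma \ref{lem-lower} applies with $\omega_1=q$. The optimal set is nonempty and bounded, so the dual satisfies Slater's condition. Thus the central path, defined by $X(\mu)Z(\mu)=\mu I$, exists. The backward error of $X(\mu)$ is $O(\mu)$, which gives the upper bound.

Apply Lemma \ref{lem-lower} with $D_1=\bar X-X^*$ and $\delta=\mu^{1/q}$. Then $X_\delta$ is feasible in \eqref{P}, and its objective value is within $O(\mu)$ of the optimum. Hence $\la X_\delta,Z(\mu)\ra=O(\mu)$, that is, $\la X_\delta,X(\mu)^{-1}\ra=O(1)$. So $X_\delta\preceq O(1)X(\mu)$, and \eqref{curve} yields $\|X(\mu)[d,d]\|=\Omega(\mu^{1/q})$.
\end{proof}

\section{Proof of Theorem \ref{thm-type}}\label{sec-type}

Throughout this section we fix a nondegenerate certificate.

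\subsection{Lemmas}

The first lemma is the upper bound that matches Lemma \ref{lem-lower}.

\begin{Lemma}\label{lem-upper}
Let $\cY\subseteq\cL\subseteq\cA^\perp$ and $2\le t<j\le d+1$. Suppose
\begin{equation}\label{hyp}
D\in\cL\cap\cU_{t-1,j+1},\quad D[t,t]\succeq0\qquad\Rightarrow\qquad D\in\lin\{Y_{t+1},\dots,Y_d\}.
\end{equation}
Then bounded points with backward error $\epsilon$ are within $O(\epsilon^{1/q_{t,j}})$ of $X^*$. In particular, $\cF=\{X^*\}$ and $q\le q_{t,j}$.
\end{Lemma}
\begin{proof}
After projecting onto $\cV$, it suffices to consider bounded $D\in\cL$ and $\epsilon\in(0,1]$ with $X:=X^*+D+\epsilon I\succeq0$. We write $\lesssim$ for inequalities that hold up to a constant independent of $D$ and $\epsilon$. Let $x_i$ be the trace of $X[i,i]$, so that $\|X[h,l]\|^2\le x_hx_l$.

\emph{The early steps.} Here we argue as Sturm did. The equation $\la A_i,X\ra=\epsilon\la A_i,I\ra$ gives $x_i\lesssim\epsilon+\sum_{h<i}\sqrt{x_h}$. Hence $x_i\lesssim\epsilon^{2^{1-i}}$ for $i\le d$. With $\eta=\epsilon^{2^{2-t}}$ we obtain
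\begin{equation}\label{early}
x_{t-1}\lesssim\eta,\qquad\|D[h,l]\|\lesssim\eta\quad\text{for }h<t-1\text{ and all }l.
\end{equation}

Write $D=D'+\sum_{i>t}\tau_iY_i$, where $D'\in\cL$ is orthogonal to $Y_{t+1},\dots,Y_d$. Define the nondecreasing bounded sequence
\[
s_t=\eta+\|D'\|,\qquad s_i=s_{i-1}+|\tau_i|\ \ (t<i\le d),\qquad s_{d+1}=s_d+1.
\]
Since $Y_l[i,i]=0$ for $l>i$, we have $x_i\lesssim s_i$ for $t\le i\le d+1$.

\emph{Step $t$.} The function
\[
\psi(M)=\dist(M,\cU_{t-1,j+1})+\dist(M[t,t],\cS^{p_t}_+)
\]
is continuous and positively homogeneous. By \eqref{hyp} it is positive at all nonzero $M\in\cL$ that are orthogonal to $Y_{t+1},\dots,Y_d$. Adding multiples of these $Y_i$ does not change it. Hence $\|D'\|\lesssim\psi(D')=\psi(D)$.

The blocks $D[t-1,l]$ with $t\le l\le j$ have norm at most $\sqrt{x_{t-1}x_l}\lesssim\sqrt{\eta s_j}$. Together with \eqref{early} and $D[t,t]\succeq-\epsilon I$, this gives $\psi(D)\lesssim\sqrt{\eta s_j}$. Therefore
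\begin{equation}\label{stept}
s_t^2\lesssim\eta s_j.
\end{equation}

\emph{The late steps.} Let $t<i\le d$. The $Y_l$ with $l>i$ vanish in block row $i-1$, so
\[
D[i-1,i+1]=\tau_iY_i[i-1,i+1]+O(s_{i-1}).
\]
Since $Y_i[i-1,i+1]\ne0$, we get $|\tau_i|\lesssim s_{i-1}+\sqrt{x_{i-1}x_{i+1}}$. Hence $s_i^2\lesssim s_{i-1}s_{i+1}$.

So the ratios $\rho_i=s_i/s_{i+1}$ satisfy $s_d\lesssim\rho_d\lesssim\rho_{d-1}\lesssim\dots\lesssim\rho_t$. Using $s_{d+1}\ge1$ and \eqref{stept},
\[
s_d^{\,d+1+j-2t}\lesssim(\rho_t\cdots\rho_d)(\rho_t\cdots\rho_{j-1})=\frac{s_t}{s_{d+1}}\cdot\frac{s_t}{s_j}\lesssim\eta.
\]
We conclude that $\|D\|\lesssim s_d\lesssim\epsilon^{1/q_{t,j}}$.
\end{proof}

The second lemma describes the effect of the $c$ random equations. Its second part is a variant of a standard fact of conic integral geometry: a random subspace almost never just touches a convex cone.

\begin{Lemma}\label{lem-generic}
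Let $W\subseteq\cA^\perp$ be a subspace, and $K\subseteq\cA^\perp$ a semialgebraic convex cone. With probability one, the space $\cL$ obtained in Step 4 has the following properties.
\begin{enumerate}
\item $\dim(\cL\cap W)=y+(\dim W-y-c)^+$, where $y=\dim(\cY\cap W)$.
\item $\cL\cap K\subseteq\cY$, or $\cL$ meets the relative interior of $K$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(1) Every linear functional on $W/(\cY\cap W)$ is induced by a matrix in $\cY^\perp$. So the $c$ random equations have maximum rank on this quotient with probability one.

(2) The tuples $(A_{d+1},\dots,A_m)$ for which the claim fails form a semialgebraic set. We show that it has empty interior. For such a tuple there is $D\in(\cL\cap K)\setminus\cY$. Choose $D'$ near $D$ in the relative interior of $K$. Let $H$ be the projection of $D'$ onto $\cY^\perp$; it stays away from zero as $D'\to D$. For $i>d$, replace $A_i$ by $A_i-\la A_i,D'\ra H/\|H\|^2$. This is an arbitrarily small change within $\cY^\perp$, and afterwards $D'\in\cL$.
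\end{proof}

\subsection{Completing the proof}

We work with the random $\cL$ of Step 4. For $t\ge2$ and $t+2\le j\le d+1$ let
\[
W_{t,j}=\cU_{t-1,j}\cap\cA^\perp,\quad W^0_{t,j}=\{D\in W_{t,j}:D[t,t]=0\},\quad K_{t,j}=\{D\in W_{t,j}:D[t,t]\succeq0\}.
\]
We assume the conclusions of Lemma \ref{lem-generic} for all these sets, and for $\cU_{d,d+1}$ and $\cU_{d,d+2}$. Having a nondegenerate certificate for which these conclusions hold is a semialgebraic property of $\cL$. By Theorem \ref{thm-gen}, whatever we deduce holds for almost every system.

By (C1), the relative interior of $K_{t,j}$ is given by $D[t,t]\succ0$. Hence
\begin{equation}\label{dich}
E(t,j)\text{ holds}\qquad\text{or}\qquad\cL\cap K_{t,j}\subseteq\cY\cap W_{t,j}=\lin\{Y_{t+1},\dots,Y_d\},
\end{equation}
where the equality is (C2). The matrices in this span have a zero $[t,t]$ block. So a witness of $E(t,j)$ is never in $\cY$ when $j\ge t+2$.

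Such a witness also lies in $K_{t',j'}$ for every lexicographically earlier pair $(t',j')$ with $j'\ge t'+2$. By \eqref{dich}, \emph{among the pairs with $j\ge t+2$, those for which $E(t,j)$ holds form an initial segment.} The remaining properties $E(t,t+1)$ always hold, with witness $Y_t$.

Note that $\cU_{d,d+1}$ lies in $\cA^\perp$, meets $\cY$ only in zero, and has dimension $rp_d+\pi_{d+1}$.

\emph{Case 1: $c<rp_d+\pi_{d+1}$.} By Lemma \ref{lem-generic},
\[
\dim(\cL\cap\cU_{d,d+1})=rp_d+\pi_{d+1}-c>(\pi_{d+1}-c)^+=\dim(\cL\cap\cU_{d,d+2}).
\]
So some $D\in\cL\cap\cU_{d,d+1}$ has $D[d,d+1]\ne0$. It lies in every $K_{t,j}$ and not in $\cY$. Thus all $E(t,j)$ hold. Lemma \ref{lem-lower}, with all $j_i=d+1$, gives $q\ge2^d$. Sturm's bound gives equality.

\emph{Case 2: $c\ge rp_d+\pi_{d+1}$.} Let $t$ be the first index in $\{2,\dots,d-1\}$ for which $E(t,d+1)$ fails, and $t=d$ if there is none. Let $j$ be the largest index for which $E(t,j)$ holds. Lemma \ref{lem-lower} applies with the pattern \eqref{pattern}, so $q\ge q_{t,j}$.

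We check \eqref{hyp}. If $t<d$, then $j\le d$, and \eqref{hyp} follows from \eqref{dich} for the pair $(t,j+1)$. If $t=d$, then $j=d+1$, and a matrix $D$ as in \eqref{hyp} satisfies $0=\la A_d,D\ra=\la A_d[d,d],D[d,d]\ra$. So $D\in\cL\cap\cU_{d,d+1}$, and this space is $\{0\}$ by Lemma \ref{lem-generic}.

Lemma \ref{lem-upper} now gives $q=q_{t,j}$. This proves items 1 and 2 of the theorem. It also shows that in Case 2
\begin{equation}\label{star}
\cF=\{X^*\},\quad\text{the error bound holds with exponent }1/q,\quad\text{and Lemma \ref{lem-lower} applies with }\omega_1=q.
\end{equation}

\emph{Item 3.} Let $(t,j)$ now be any pair with $t\ge2$ and $t+2\le j\le d+1$. The number $q_{t,j}$ is strictly larger than all lexicographically earlier ones. So in both cases the initial segment property gives
\[
q\ge q_{t,j}\quad\Leftrightarrow\quad E(t,j).
\]
By (C1) and (C2), $\dim W_{t,j}=N_t+p_{t-1}n_j-(d-t+1)$ and $\dim W^0_{t,j}=\dim W_{t,j}-\pi_t$. Both spaces meet $\cY$ in dimension $d-t$. Put $z=\sigma_t+p_{t-1}n_j-1$. Lemma \ref{lem-generic} gives
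\[
\dim(\cL\cap W_{t,j})=d-t+z^+,\qquad\dim(\cL\cap W^0_{t,j})=d-t+(z-\pi_t)^+.
\]
If $z\ge\pi_t$, then $D\mapsto D[t,t]$ maps $\cL\cap W_{t,j}$ onto $\cS^{p_t}$, so $E(t,j)$ holds. If $z\le0$, this map is zero, so $E(t,j)$ fails. \qed

\section{Proof of Theorem \ref{thm-main}}\label{sec-main}

We fix $n,m,d$. We first compute the dimension of the set of systems of each type. Then we find $k(p,m)$ for the types of largest dimension.

\subsection{The dimension of a type}

Define
\[
\varphi_i=\max\{\sigma_i,\ \pi_i+p_ip_{i+1},\ 2\pi_i+p_ip_{i+1}-\sigma_i\},\qquad F(p)=\pi_{d+1}+\sum_{i=1}^d\varphi_i.
\]

\begin{Lemma}\label{lem-dim}
The systems of type $p$ with $m$ equations form a set of dimension $F_0-F(p)$, where $F_0$ depends only on $n,m,d$.
\end{Lemma}
\begin{proof}
We write $\doteq$ for equality up to terms that do not depend on $p$. Put $g_i=\sigma_i-\pi_i$ and $f_i=g_i-p_ip_{i+1}$ for $i=1,\dots,d$. Then $\varphi_i=\pi_i+g_i^++(-f_i)^+$, and
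\[
\dim\cU_{i,i+1}=g_i+2(d-i)+c,\qquad\dim\cU_{i,i+2}=f_i+2(d-i)+c.
\]
Take a nondegenerate certificate. By (C1) and (C2), $\cA$ imposes $d-i$ independent equations on each of these two spaces, and $\cY$ meets each in dimension $d-i$. By Lemma \ref{lem-generic}, with probability one
\begin{equation}\label{dims}
\dim(\cL\cap\cU_{i,i+1})=d-i+g_i^+,\qquad\dim(\cL\cap\cU_{i,i+2})=d-i+f_i^+\qquad(i=1,\dots,d).
\end{equation}
By Theorem \ref{thm-gen}, it suffices to count the systems whose $\cL$, in standard position, has a nondegenerate certificate and satisfies \eqref{dims}. These conditions do not depend on the standard position chosen.

First we count pairs that consist of a nondegenerate certificate and such an $\cL$. Each $A_i$ ranges over a nonempty open subset of $\cU_{i,i+1}^\perp$. Then each $Y_{i+1}$ ranges over a nonempty open subset of $\cU_{i,i+2}\cap\cA^\perp$. Finally, $\cL/\cY$ ranges over almost all subspaces of codimension $c$ in $\cA^\perp/\cY$, a space of dimension $N-2d+1$. So the pairs have dimension
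\[
\doteq-\sum_{i\le d}g_i+\sum_{i<d}f_i.
\]

For a given $\cL$, the nondegenerate certificates form a nonempty open subset of
\[
\prod_{i\le d}(\cL+\cU_{i,i+1})^\perp\times\prod_{i<d}(\cL\cap\cU_{i,i+2}).
\]
By \eqref{dims} this space has dimension $\doteq\sum_{i\le d}(g_i^+-g_i)+\sum_{i<d}f_i^+$. Subtracting, the spaces $\cL$ form a set of dimension
\[
\doteq-\sum_{i\le d}g_i^+-\sum_{i<d}(-f_i)^+.
\]

Next, $X^*$ ranges over an open subset of $\cU_{d,d+2}$. So for a given $\cL$ the spaces $X^*+\cL$ form a set of dimension $f_d+c-f_d^+\doteq-(-f_d)^+$. Finally, a system determines its flag $V_1\supset\dots\supset V_{d+1}$, and these flags form a manifold of dimension $N-\sum_{i\le d+1}\pi_i$. The three contributions add up to $\doteq-F(p)$.
\end{proof}

\subsection{The types of largest dimension}

From now on all implied constants are absolute. Put $x=\sqrt{2c}$. The definition of $\nu$ and \eqref{range} give
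\begin{equation}\label{nu}
\max\{d,x\}\le\nu\le x+d,\qquad x\le n+1,\qquad-1\le\kappa\le d.
\end{equation}

\begin{Lemma}\label{lem-opt}
If $p$ minimizes $F$, then $k(p,m)=\kappa+O(1)$.
\end{Lemma}
\begin{proof}
For $d=2$ this follows from \eqref{nu}, so let $d\ge3$. For every type, \eqref{rec} and $\sigma_d=N_d-c$ give:
\begin{enumerate}
\item[(F1)] $\varphi_i=\sigma_i$ if $i<k$;
\item[(F2)] $\varphi_i=2\pi_i+p_ip_{i+1}-\sigma_i$ if $i>k$;
\item[(F3)] $\varphi_d+\pi_{d+1}=\max\{\sigma_d+\pi_{d+1},\ N_d,\ \pi_d+c\}$, and this equals $\pi_d+c$ if $k<d$.
\end{enumerate}

\emph{Step 1: the middle blocks are small.} For $2\le i\le d$ and $p_i\ge2$ we use two moves. A \emph{left move} transfers one index from $P_i$ to $P_{i-1}$. It decreases $\sigma_i$ and changes no other $\sigma_l$. A \emph{right move} transfers one index from $P_i$ to $P_{d+1}$. It increases $\sigma_l$ by $n_l+1$ for $l>i$, and changes no other $\sigma_l$.

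If $i<k$, the left move keeps $k$ and decreases $F$, by (F1). If $i>k$, the right move keeps $k$ and does not increase $\varphi_1,\dots,\varphi_k$. So it decreases $F$, by (F2) and (F3). Hence $p_i=1$ for all $i\in\{2,\dots,d\}$ other than $k$.

Suppose $k\ge2$ and $p_k\ge3$. Recall that $g_k=\sigma_k-\pi_k=\sigma_{k+1}+p_kn_{k+1}-2$. If $g_k\ge n_{k+1}$, then $g_k$ is still nonnegative after the left move at $k$. So $k$ is unchanged, and $\varphi_k=\max\{\sigma_k,\pi_k+p_kp_{k+1}\}$ decreases. The other terms of $F$ stay the same, which contradicts minimality.

Thus $g_k<n_{k+1}$. We claim that the right move at $k$ keeps $k$ and does not increase $F$.
\begin{itemize}
\item If $k<d$, then $\sigma_{k+1}\le1-2n_{k+1}$, so its new value is at most $2-n_{k+1}\le0$. Hence $k$ is unchanged. The term $\varphi_k$ does not increase, and (F1)--(F3) handle the others.
\item If $k=d$, then $g_d<r$ means $c>\pi_{d+1}+(p_d-1)r\ge\pi_{d+1}+r+1$. So the new $\pi_{d+1}$ is less than $c$. The first term in (F3) thus stays below $N_d$, which does not change, and the third term decreases.
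\end{itemize}
Repeating this move, we reach a minimizer with the same $k$ in which $p_2,\dots,p_d$ are all $1$, except possibly for a single $2$.

\emph{Step 2: sliding the middle blocks.} Keep these $p_2,\dots,p_d$, and let $a=n_2$ vary. Its range is from $p_2+\dots+p_d+1\in\{d,d+1\}$ to $n-1$. We have $n_i=a-i+O(1)$ for $i\ge2$. Also $2\sigma_i=n_i^2+n_i-4(d-i)-x^2$ and $0\le d-i\le n_i-2$ for $i\le d$. Hence
\begin{equation}\label{sign}
n_i\ge x+4\ \Rightarrow\ \sigma_i\ge5,\qquad\qquad n_i\le x-1\ \Rightarrow\ \sigma_i\le0.
\end{equation}
Let $\Delta(a)$ be the change in $F$ when $a$ increases by one. This leaves $\sigma_1$ unchanged, and increases $\sigma_i$ by $n_i+1$ for $i\ge2$. The terms of $F$ change as follows.
\begin{itemize}
\item $\varphi_1$ does not increase. By (F1), it is unchanged if $a\ge x+4$.
\item For $1<i<d$ we have $\pi_i+p_ip_{i+1}\le5$. So $\varphi_i$ changes by $n_i+1$ if $n_i\ge x+4$, and by $-(n_i+1)$ if $n_i\le x-2$. In any case it changes by at most $n_i+1$ in absolute value.
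\item By (F3), the change in $\varphi_d+\pi_{d+1}$ is nonnegative and $O(a)$. It is zero if $n_d\le x-2$, and positive if $n_d\ge x+4$.
\end{itemize}
Thus $\Delta(a)<0$ if $a\le x-2$, and $\Delta(a)>0$ if $n_d\ge x+4$.

In the remaining case $x$ is within $O(1)$ of the interval $[a-d,a]$. Up to $O(1)$ exceptions, $n_2,\dots,n_{d-1}$ are the integers in this interval. So the middle terms change in total by
\[
\frac{a^2-x^2}2-\frac{x^2-(a-d)^2}2+O(a)=Q(a)+O(a),\qquad Q(a):=\Bigl(a-\frac d2\Bigr)^2+\frac{d^2}4-x^2.
\]
In this case, therefore, $\Delta(a)\le Q(a)+O(a)$. If also $a\ge x+4$, then $\Delta(a)=Q(a)+O(a)$.

By the definition of $\nu$ we have $Q(\nu)\ge0$, with equality if $\nu>d$. Moreover,
\[
Q(a)-Q(\nu)=(a-\nu)(a+\nu-d),\qquad a+\nu-d\ge a.
\]
Let $L$ be a large absolute constant. If $a>\nu+L$, then $a\ge x+4$ by \eqref{nu}, and the above gives $\Delta(a)>0$. If $a<\nu-L$, then $\nu>d$, and $n_d<x$ by \eqref{nu}. In this case the above gives $\Delta(a)<0$.

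So our minimizer has $a=\min\{n,\nu\}+O(1)$. Hence $n_i-x=\kappa-i+O(1)$ for $i\ge2$. Now \eqref{sign} and $-1\le\kappa\le d$ give $k=\kappa+O(1)$.
\end{proof}

\subsection{Completing the proof}

The systems of singularity degree $d$ fall into finitely many types. By Lemma \ref{lem-dim}, almost every system has a type that minimizes $F$. By Corollary \ref{cor-k} and Lemma \ref{lem-opt}, almost every system of such a type has
\[
q=\Theta\bigl(2^k(d-k+1)\bigr)=\Theta\bigl(2^\kappa(d-\kappa+1)\bigr).
\]

Finally, let $d^4\le m\le(n-d)^2/2$. Then $d^2\le x\le n-d$. Hence $x+d/2-1/4\le\nu\le x+d/2\le n$, and $\kappa=d/2+O(1)$. \qed

\section{Conclusion}

The singularity degree bounds the gap between forward and backward errors, but the typical gap also depends on the number of equations. For a fixed type, Sturm's index $2^d$ is typical exactly when $m-d<rp_d+r(r+1)/2$. Among all systems of singularity degree $d$ with $d^4\le m\le(n-d)^2/2$, the typical index is $\Theta(d\,2^{d/2})$. In this range an index exponential in $d$ is the rule, although it is much smaller than the worst case. Slater's condition for the SDP and its dual does not change this.

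Our results concern exponents, and do not bound the constants that matter at a fixed precision. Also, a structured family of SDPs may lie entirely in the exceptional set. It would be interesting to find the typical index within such families, for example among sum-of-squares relaxations.

\end{document}
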